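\documentclass[conference]{IEEEtran}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Nb}{{\mathbb{N}}}
\newcommand{\Qb}{{\mathbb{Q}}}
\newcommand{\M}{{\mathcal{M}}}
\newcommand{\Z}{{\mathcal{Z}}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of a limit to nonparametric estimation for ergodic processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Takahashi showed by cutting and stacking that, given countably many sequential estimators, some binary ergodic process of entropy zero is estimated by none of them.
A short proof of this theorem is given.
The probability that an estimator makes an error is a lower semicontinuous function of the process, and it jumps at every process that the estimator estimates.
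The theorem then follows from Baire category.
The proof also shows that the failure is generic, and that it already occurs for the probability of a single symbol.
\end{abstract}
\begin{IEEEkeywords}
ergodic process, nonparametric estimation, Baire category, semicontinuity.
\end{IEEEkeywords}

\section{Introduction}\label{sec-intro}
Let \(P\) be the distribution of a stationary process \(X_1,X_2,\ldots\) with values in \(\{0,1\}\).
When \(P\) is ergodic, the frequency of each string in the sample converges to its probability, but the observer is not told when the two have become close.
One may ask whether the observer can nevertheless stop and announce a value that meets a requested accuracy.
Takahashi \cite{takahashi-a,takahashi-b} gave a negative answer, and the purpose of this paper is to prove his theorem in a simpler way.

We keep his notation.
Finite binary strings form the set \(S\), infinite binary sequences form the set \(\Omega\), and \(\Nb=\{1,2,\ldots\}\).
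A string \(x\) has length \(|x|\).
The cylinder \(\Delta(x)\) consists of the sequences that begin with \(x\), and \(P(x)\) abbreviates \(P(\Delta(x))\).

An {\it estimator} is a partial function \(f\) from \(S\times\Nb\times S\) to \(\Qb\) that never revises an answer: if \(f(x,k,y)\) is defined, then \(f(x,k,z)\) is defined and has the same value for every extension \(z\) of \(y\).
For \(\omega\in\Omega\), the value \(f(x,k,\omega)\) is the answer given on a prefix of \(\omega\), and it is undefined if no prefix produces an answer.
The estimator \(f\) {\it estimates} \(P\) if
\begin{equation}\label{estimate}
\begin{aligned}
P(\omega\mid \forall x,k\ &f(x,k,\omega)\mbox{ is defined and}\\
&|f(x,k,\omega)-P(x)|<1/k)>0.
\end{aligned}
\end{equation}

\begin{theorem}[Takahashi]\label{th-main}
For every countable set \(F\) of estimators there is an ergodic \(P\) of entropy zero such that the probability in (\ref{estimate}) is \(0\) for all \(f\in F\).
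\end{theorem}

Taking for \(F\) the partial computable estimators gives the following.
\begin{corollary}[Takahashi]
Some ergodic process of entropy zero is estimated by no partial computable estimator.
\end{corollary}

Our argument proves somewhat more.
Let \(\M\) be the set of all stationary distributions on \(\Omega\), ergodic or not, with the topology in which \(P_n\to P\) means \(P_n(x)\to P(x)\) for every \(x\in S\).

\begin{theorem}\label{th-generic}
For every countable set \(F\) of estimators there is a dense \(G_\delta\) subset of \(\M\) in which every \(P\) is ergodic, has entropy zero, and satisfies
\begin{equation}\label{one-symbol}
\begin{aligned}
P(\omega\mid \forall k\ &f(1,k,\omega)\mbox{ is defined and}\\
&|f(1,k,\omega)-P(1)|<1/k)=0
\end{aligned}
\end{equation}
for all \(f\in F\).
\end{theorem}

The event in (\ref{estimate}) is contained in the event in (\ref{one-symbol}), so Theorem~\ref{th-generic} implies Theorem~\ref{th-main}.

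The idea is as follows.
A sample on which \(f\) succeeds determines the number \(P(1)\) exactly.
Mix \(P\) with a very small amount of another process, so that \(P(1)\) moves.
The old samples keep almost all of their probability, but every success has become an error, while in the limit no old error is lost.
Thus the probability of error jumps at \(P\).
This probability is lower semicontinuous, because an error is visible on a finite prefix, and such a function can jump only on a set of first category.

\begin{remark}
Theorem~\ref{th-main} is stated in \cite{takahashi-a}, and the only earlier proof known to us is in \cite{takahashi-b}.
There the problem is reduced to listing the pairs \((n,m)\) with \(P(0^m)<2^{-(n+2)}\).
A transformation is built in stages by cutting and stacking, with an interval reserved for each pair consisting of an estimator and a column level.
When the estimator lists a corresponding \((n,m)\), the interval is turned into a long run of zeros.
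Ergodicity and zero entropy are then checked with the Lebesgue density theorem and the Shannon--McMillan--Breiman theorem.

The idea of refuting an answer by a rare long run is taken from that proof; mixing with a constant sequence is its limiting form.
However, we need no reduction, no columns, and no bookkeeping of stages, and the estimators are handled one at a time.
In exchange, the process is obtained by category and is not written down explicitly.
\end{remark}

\begin{remark}
Lemma~\ref{lem-generic} below is classical and does not involve estimation.
The part on ergodicity is due to Parthasarathy \cite{parthasarathy61}, and for entropy see Sigmund \cite{sigmund71}.
We include a proof to keep the paper self-contained.
The use of boundaries of level sets in Lemma~\ref{lem-jump} is the usual proof of Baire's theorem that a semicontinuous function is continuous at a generic point.
Category arguments have been applied before to Bayes estimates by Freedman \cite{freedman65}, to ergodic averages by del Junco and Rosenblatt \cite{deljunco79}, and to testability of hypotheses on stationary processes by Loh \cite{loh24}.
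What is new here, as far as we know, is the observation that estimating \(P\) forces the probability of error to be discontinuous at \(P\).
\end{remark}

\begin{remark}
The paper \cite{takahashi-a} also presents a theorem on processes that are estimated in spite of slow convergence of frequencies, and a result of B.~Weiss on weakly universally consistent estimators.
These are separate statements and are not treated here.
\end{remark}

\section{Generic stationary processes}\label{sec-generic}
Through \(P\mapsto(P(x))_{x\in S}\), the space \(\M\) is the closed convex subset of \([0,1]^S\) on which the empty string has value \(1\) and
\[
P(x)=P(x0)+P(x1)=P(0x)+P(1x).
\]
Hence \(\M\) is compact and metrizable.
By the Baire category theorem, a countable intersection of dense \(G_\delta\) subsets of \(\M\) is a dense \(G_\delta\).

\begin{lemma}[\cite{parthasarathy61,sigmund71}]\label{lem-generic}
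The set \(\Z\) of ergodic distributions of entropy zero is a dense \(G_\delta\) in \(\M\).
\end{lemma}
\begin{proof}
For a nonempty string \(x\), let \(A_{x,n}(\omega)\) be the proportion of the first \(n\) positions of \(\omega\) at which \(x\) begins, and put
\[
g_{x,n}(P):=-\frac1n\sum_{|y|=n}P(y)\log P(y)+E_P|A_{x,n}-P(x)|.
\]
This is a continuous function of finitely many of the numbers \(P(y)\).
As \(n\to\infty\), the first term tends to the entropy of \(P\).
By the ergodic theorem the second term also converges, and its limit is \(0\) for all \(x\) if and only if \(P\) is ergodic.
Therefore
\[
\Z=\bigcap_{x}\bigcap_{m}\bigcup_{n\geq m}\{P\mid g_{x,n}(P)<1/m\},
\]
which is a \(G_\delta\).

For density, fix \(P\in\M\) and \(n\in\Nb\).
Concatenate finitely many blocks of length \(n\) into a string \(w\), using each block \(y\) in a proportion \(\pi(y)\) with \(\sum_y|\pi(y)-P(y)|<1/n\).
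Let \(Q_n\) be the uniform distribution on the shifts of \(www\cdots\).
It is carried by a single finite orbit, so \(Q_n\in\Z\).
Let \(1\leq|x|\leq n\), and let \(c(y)\in[0,1]\) be the number of occurrences of \(x\) in the block \(y\), divided by \(n\).
Then
\[
\Bigl|P(x)-\sum_yP(y)c(y)\Bigr|\leq\frac{|x|}{n}
\]
because the sum equals \((n-|x|+1)P(x)/n\) by stationarity, and
\[
\Bigl|Q_n(x)-\sum_y\pi(y)c(y)\Bigr|\leq\frac{|x|}{n}
\]
because an occurrence of \(x\) that is not inside a block begins at one of the last \(|x|-1\) positions of a block.
The two sums differ by less than \(1/n\).
Hence \(|Q_n(x)-P(x)|<(2|x|+1)/n\), and \(Q_n\to P\).
\end{proof}

\section{Proof of the theorems}\label{sec-proof}
Fix an estimator \(f\) and write \(f_k(\cdot):=f(1,k,\cdot)\).
An inequality involving \(f_k\) is understood to include the assertion that the value is defined.
For \(p\in[0,1]\), the samples that are correct for \(p\) and those that are wrong for \(p\) form the disjoint Borel sets
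\begin{align*}
C(p)&:=\{\omega\mid\forall k\ |f_k(\omega)-p|<1/k\},\\
W(p)&:=\{\omega\mid\exists k\ |f_k(\omega)-p|>1/k\}.
\end{align*}
They need not cover \(\Omega\).
Define the probability of error and its level sets by
\[
e(P):=P\bigl(W(P(1))\bigr),\quad G_{f,r}:=\{P\in\M\mid e(P)>r\}.
\]

\begin{lemma}\label{lem-jump}
(i) Each \(G_{f,r}\) is open.

(ii) If \(P\in\M\) and \(P\bigl(C(P(1))\bigr)>0\), then \(P\) lies on the boundary of \(G_{f,r}\) for some \(r\in\Qb\).
\end{lemma}
\begin{proof}
(i) Let \(e(P)>r\).
The set \(W(P(1))\) is the union of the cylinders \(\Delta(y)\) for which \(|f_k(y)-P(1)|>1/k\) for some \(k\).
Finitely many of these cylinders have a union \(U\) with \(P(U)>r\).
For all \(Q\) near \(P\) we still have \(Q(U)>r\), and the finitely many strict inequalities still hold with \(Q(1)\) in place of \(P(1)\).
Thus \(U\subseteq W(Q(1))\) and \(e(Q)>r\).

(ii) Put \(p:=P(1)\) and choose \(r\in\Qb\) with
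\[
e(P)<r<e(P)+P(C(p)).
\]
Let \(R\) be the point mass at \(000\cdots\) or at \(111\cdots\), chosen so that \(R(1)\neq p\), and let
\[
P_n:=\Bigl(1-\frac1n\Bigr)P+\frac1nR\in\M,\qquad p_n:=P_n(1).
\]
Then \(P_n\to P\), \(p_n\to p\), and \(p_n\neq p\).
If \(\omega\in W(p)\), then \(\omega\in W(p_n)\) for all large \(n\), since the inequality defining \(W\) is strict.
If \(\omega\in C(p)\), then \(\omega\in W(p_n)\) for every \(n\), since for \(k>2/|p_n-p|\) we have
\[
|f_k(\omega)-p_n|\geq|p_n-p|-|f_k(\omega)-p|>1/k.
\]
From \(P_n\geq(1-1/n)P\) and Fatou's lemma,
\begin{align*}
\liminf_n e(P_n)&\geq\liminf_n P(W(p_n))\\
&\geq P(W(p)\cup C(p))\\
&=e(P)+P(C(p))>r.
\end{align*}
So \(P_n\in G_{f,r}\) for all large \(n\), whereas \(P\notin G_{f,r}\).
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th-main} and \ref{th-generic}]
The boundary of an open set is closed and nowhere dense.
By Lemma~\ref{lem-generic}, Lemma~\ref{lem-jump}~(i), and the Baire category theorem,
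\[
\Z\setminus\bigcup_{f\in F}\bigcup_{r\in\Qb}\partial G_{f,r}
\]
is a dense \(G_\delta\) in \(\M\), and in particular it is nonempty.
Every \(P\) in this set is ergodic and has entropy zero.
By Lemma~\ref{lem-jump}~(ii), it satisfies (\ref{one-symbol}) for every \(f\in F\).
This proves Theorem~\ref{th-generic}, and hence Theorem~\ref{th-main}.
\end{proof}

\end{document}
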